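# How the Local Phase of TREGO Can Trap Its Global Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** TREGO combines Efficient Global Optimization (EGO) with local steps in a shrinking trust region. The local steps are meant to secure stationarity, and the global steps to keep exploring. Both feed the same Gaussian process, and this paper asks whether the former can disable the latter. For the Matérn 5/2 kernel with fixed hyperparameters, they can. First, an explicit Lipschitz function is given in each dimension $n\ge2$ on which TREGO, with a small contraction factor and a collinear initial design, stays forever at a point that is not Clarke stationary. Second, in dimension one, for every choice of the parameters and of the initial design, there is a function lying in $C^{1,\alpha}$ for all $\alpha<1$ on which all the evaluations of TREGO converge to one non-optimal point, although EGO finds the minimum. This regularity is sharp, since the evaluations are dense for every $C^{1,1}$ function.

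## 1 Introduction

EGO [9] addresses problems of the form
$$\min_{x\in\Omega}f(x),\qquad \Omega\subset\mathbb R^n,$$
where $f$ is expensive to evaluate. It models $f$ by a Gaussian process (GP) and samples where the expected improvement is largest. Several methods add a trust region to this scheme [8, 12, 14]. Among them, the TREGO algorithm of Diouane, Picheny, Le Riche and Scotto Di Perrotolo [7] keeps ordinary EGO steps at every iteration, and adds local steps when these do not decrease $f$ sufficiently.

Two benefits are claimed in [7]: convergence to a stationary point of a Lipschitz objective from any initial design, and the ability to escape local minima. The convergence theorem there states that the Clarke derivative is nonnegative along *refining directions*, which are limits of the scaled local steps. Stationarity follows if there are enough such directions. Global optimality follows if the global steps fill $\Omega$. It thus appears that each phase insures against the failure of the other.

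However, the two phases share their data. The local phase supplies points that are exponentially close to each other, and the model must interpolate them. *Can these points stop the global phase from exploring?*

We show that they can. A tight cluster forces a large curvature on the posterior mean, which then undershoots $f$ at much larger scales. The global steps are spent correcting these false minima, and the local phase can create them faster than they are removed. Two results follow.

- **Stationarity can fail** (Theorem 4.1). On $f(x)=-\Lambda e^{-|x_1|}+x_2+\dots+x_n$, with a small contraction factor and an initial design on the first axis, neither phase ever leaves that axis.
- **Exploration can fail for every tuning** (Theorems 5.1 and 5.2). In dimension one, TREGO finds the global minimum of all $C^{1,\alpha}$ functions, $0<\alpha\le1$, if and only if $\alpha=1$.

These results are compatible with the theorem of [7] on refining directions. They show that it cannot be strengthened to either claimed benefit under its hypotheses.

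Section 2 recalls the algorithm and earlier work. Section 3 gives two properties of kriging from collinear data. Sections 4 and 5 prove the two results, and Section 6 discusses their limits. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 The TREGO Framework

### 2.1 The model

The prior is a centered GP $Y$ with the Matérn 5/2 covariance used in the experiments of [7],
$$\kappa(x-x')=(1+r+r^2/3)e^{-r},\qquad r=\|x-x'\|.$$
Its hyperparameters are fixed, and all computations are exact. The points of the current design $\mathcal D$ are called *nodes*. Let $m$ and $s^2$ be the posterior mean and variance, $f_{\min}$ the best observed value, and $a=f_{\min}-m$. The expected improvement is
$$\mathrm{EI}(x)=\Psi(a(x),s^2(x)),\qquad \Psi(a,v)=\mathbb E\,(a+\sqrt v\,Z)_+,\quad Z\sim\mathcal N(0,1).$$
It vanishes exactly on $\mathcal D$. The function $\Psi$ is nondecreasing in both arguments and 1-Lipschitz in $a$. Moreover,
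$$a_+\le \mathrm{EI}\le a_++s,\qquad\text{and}\qquad \partial_a\Psi\ge\tfrac12,\quad \partial_v\Psi\le 1/a\quad\text{for }a>0. \tag{1}$$
The function $s$ is 1-Lipschitz, is at most 1, and vanishes on $\mathcal D$.

### 2.2 The algorithm

The parameters are integers $G,L\ge1$, numbers $0<\beta<1<\gamma$, $0<d_{\min}<d_{\max}$ and $\sigma_0>0$, and a positive nondecreasing function $\rho$ with $\rho(\sigma)=o(\sigma)$ as $\sigma\to0$. Given the center $x_k^*\in\mathcal D$, iteration $k$ of [7, Algorithm 1] is as follows.

1. Evaluate $G$ successive maximizers of EI over $\Omega$. These are the *global points*.
2. If $f_{\min}>f(x_k^*)-\rho(\sigma_k)$, evaluate $L$ successive maximizers of EI over
$$\Omega_k=\{x\in\Omega:\ d_{\min}\sigma_k\le\|x-x_k^*\|\le d_{\max}\sigma_k\},$$
provided this set is nonempty. These are the *local points*.
3. If $f_{\min}\le f(x_k^*)-\rho(\sigma_k)$, the iteration succeeds: the best node becomes the center and $\sigma_{k+1}=\gamma\sigma_k$. Otherwise the center is kept and $\sigma_{k+1}=\beta\sigma_k$.

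The model is updated after each evaluation. Ties are broken by any fixed rule based on the past data. EGO consists of step 1 alone.

### 2.3 Related work

**Expected improvement.** EGO converges for continuous objectives under the Wiener prior [10]. Under a Matérn prior it converges for objectives in the reproducing kernel Hilbert space [5, 15]. The closest negative results are those of Yarotsky [18], for analytic kernels, and Bull [5], for estimated hyperparameters. In both, the posterior variance collapses in the unexplored region. In our examples it stays bounded below there, and the failure comes from the mean.

**Local methods.** Wu et al. [17] prove stationarity for a local Bayesian method that chooses samples specifically to learn the gradient. Pattern search, whose directions are prescribed, can stop at a non-stationary point of a nonsmooth function [1]. This is remedied by dense sets of directions [2]. TREGO may choose any direction, so a counterexample has to control the acquisition function.

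**Splines.** The divergence of spline interpolation on geometric meshes is classical [11], as are the oscillation and decay of splines that vanish at their knots [3, 4]. Section 4.1 adapts these ideas to a mesh chosen by the algorithm. We also use a stability theorem of Volkov [16], which builds on Shadrin's theorem [13].

## 3 Kriging from Collinear Data

First let $n=1$ and let $\Omega$ be a compact interval. The reproducing kernel Hilbert space is $H=H^3(\mathbb R)$, with
$$\langle u,v\rangle=\tfrac3{16}\int(uv+3u'v'+3u''v''+u'''v''').$$
Let $Ph$ be the posterior mean given the values of $h$ on $\mathcal D$. It is orthogonal to every element of $H$ that vanishes on $\mathcal D$, and $\|Ph\|_H\le\|h\|_H$. Testing with a bump function gives
$$s(x)\ge c\min\{1,\operatorname{dist}(x,\mathcal D)\}^{5/2}. \tag{2}$$

Write $T=1-\partial^2$, $\|h\|_J=\sup_J|h|$ and $|h|_2=\max_{i\le2}\|h^{(i)}\|_{\mathbb R}$. The function $Ph$ is $C^4$ and solves $T^3u=0$ between nodes. Every solution of this equation on an interval $J$ of length at most 1 satisfies
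$$\|u^{(i)}\|_J\le C|J|^{-i}\|u\|_J,\qquad i\le5. \tag{3}$$
Indeed, after rescaling $J$ to $[0,1]$, the solution spaces form a compact family whose limit is the space of quintic polynomials.

Volkov's theorem [16], in degree five, is the following. Let $h\in C^2[p,q]$, and take arbitrary knots including $p$ and $q$. Let $S$ be the $C^4$ quintic spline that matches $h$ at the knots and $h',h''$ at $p$ and $q$. Then $\|S''\|_{[p,q]}\le C\|h''\|_{[p,q]}$, with an absolute constant. The next lemma transfers this bound to kriging.

**Lemma 3.1.** *For all finite $\mathcal D\subset\Omega$ and all $h\in C^2(\mathbb R)$, one has $|Ph|_2\le C|h|_2$, where $C$ depends only on $\Omega$.*

**Proof.** Write $\Omega=[p+1,q-1]$. After multiplication by a fixed cutoff, $h$ is supported in $(p,q)$. Let $S$ be the above spline with knots $\mathcal D\cup\{p,q\}$, extended by zero. Then $S\in H$ and $|S|_2\le C|h|_2$.

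The function $v=Ph-S$ vanishes on $\mathcal D$, so $\|v\|_H^2=-\langle S,v\rangle$. Integrating $\int S'''v'''$ by parts leaves only terms at $p$ and $q$. The end pieces of $S$ have length at least 1, so its derivatives there are $O(|S|_2)$. Hence $|\langle S,v\rangle|\le C|S|_2\|v\|_H$, and $|v|_2\le C\|v\|_H\le C|h|_2$. ∎

Now let $n\ge2$, and write points as $(x,y)\in\mathbb R\times\mathbb R^{n-1}$. The next lemma limits what can be gained by leaving the axis $y=0$. It uses a Poisson formula of the kind found in [6].

**Lemma 3.2.** *Suppose that all nodes lie on the axis and $f_{\min}\le0$. Let $E^*=\sup_{x\in\mathbb R}\mathrm{EI}(x,0)$. Then, with absolute constants:*

*(a) $|m(x,y)-m(x,0)|\le C|m(\cdot,0)|_2\|y\|^2$ and $s^2(x,y)\le s^2(x,0)+C\|y\|^2$;*

*(b) if $a(x,y)\ge1$, then $\mathrm{EI}(x,y)\le E^*-(cE^*-1)\min\{1,\|y\|^2\}$.*

**Proof.** The kernel $\kappa(x,y)$ is proportional to $\int_0^\infty v^{3/2}e^{-v-(x^2+\|y\|^2)/(4v)}dv$. Its Fourier transform in $x$ therefore satisfies
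$$\hat\kappa(\omega,y)=\hat\kappa(\omega,0)\;\mathbb E\,e^{-\|y\|^2(1+\omega^2)/(4V)},\qquad V\sim\mathrm{Gamma}(3,1).$$
Thus $\kappa(\cdot,y)=\pi*\kappa(\cdot,0)$, where $\pi$ is a positive mixture of centered Gaussian measures. Its second moment is at most $\|y\|^2$, and its mass $\mu$ satisfies $c\min\{1,\|y\|^2\}\le1-\mu\le\|y\|^2$.

Since $m(\cdot,y)=\pi*m(\cdot,0)$, Taylor's formula gives the first bound in (a). For the second, $s^2$ is even in $y$. Its Hessian is bounded independently of $\mathcal D$, because $Y$ has bounded mean-square derivatives up to order two.

For (b), write $Y(x,y)=\int Y(x-z,0)\,\pi(dz)+\zeta$. The variable $\zeta$ is uncorrelated with the process on the axis, hence independent of it. As a projection residual, it has variance at most $\min\{1,\|y\|^2\}$. By (1), removing $\zeta$ lowers EI by at most that variance. Since $f_{\min}\le0$,
$$\Big(f_{\min}-\int Y(x-z,0)\,\pi(dz)\Big)_+\le\int\big(f_{\min}-Y(x-z,0)\big)_+\,\pi(dz).$$
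The posterior expectation of the right side is at most $\mu E^*$. ∎

## 4 Convergence to a Non-Stationary Point

### 4.1 Interpolating a kink

Let $\{-1,0,1\}\subset\mathcal D\subset[-1,1]$ and $\Lambda>0$. Set
$$g(x)=-\Lambda e^{-|x|},\qquad m=Pg,\qquad u=m-g,\qquad w=Tm,\qquad v=Tw.$$
Away from 0 one has $Tg=0$, so $w=Tu$. At 0, $u'$ jumps by $-2\Lambda$.

The components of $\mathbb R\setminus\mathcal D$ are called *gaps*, and the two adjacent to 0 are *central*. The *inner* end of a gap is the one nearer to 0. All constants in this subsection are independent of $\mathcal D$ and $\Lambda$.

The first lemma bounds the error outside $[-1,1]$.

**Lemma 4.1.** *There is $\theta\in(0,1)$ with the following property. If a bounded gap $J$ has $d$ nodes strictly beyond its outer end, then $|u|\le C\theta^d|J|^{-5/2}\|u\|_J$ on the unbounded gap on the same side. If $u\equiv0$ on $J$, then $u\equiv0$ beyond $J$.*

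**Proof.** Consider the right side. Let $E(x)$ be the integral defining $\langle u,u\rangle$, restricted to $(x,\infty)$. Let $\chi$ be a smooth cutoff rising from 0 to 1 inside $Q=[p,q]\subset[0,1]$. Then $\chi u$ vanishes on $\mathcal D$, so $\langle m,\chi u\rangle=0$. The integral defining $\langle g,\chi u\rangle$ also vanishes, because $Tg=0$ on $(0,\infty)$. Hence
$$E(q)\le C\sum_{i\le3}|Q|^{2i-6}\int_Q|u^{(i)}|^2.$$
For $Q=\bar J$, (3) bounds this by $C|J|^{-5}\|u\|_J^2$. If $Q$ is spanned by three consecutive nodes, Rolle's theorem and Poincaré's inequality bound it by $C(E(p)-E(q))$. So $E$ shrinks by a fixed factor every two nodes. Finally, $u^2\le CE(1)$ on $(1,\infty)$. ∎

The signs of the error do not depend on the positions of the nodes.

**Lemma 4.2.** *The function $u$ has no zero outside $\mathcal D$. It is negative on both central gaps and changes sign at each nonzero node. At the inner end of any gap $J$, $v$ has the sign that $u$ has on $J$.*

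**Proof.** Call a component of $\{\varphi\ne0\}$ a lobe of $\varphi$. Both $u$ and $w$ are piecewise exponential polynomials that vanish at infinity. For either of them:

- (i) each lobe contains a point where $T\varphi$ has the sign of $\varphi$, namely a maximizer of $|\varphi|$;
- (ii) if a lobe ends at a point where $\varphi'=0$, then near that end $\varphi''$ dominates $\varphi$, and $T\varphi$ has the opposite sign.

By Lemma 4.1 and the jump of $u'$, the closures of the gaps on which $u\not\equiv0$ form an interval $I$ containing 0. Let $p$ be the number of nodes interior to $I$, and let $S(\cdot)$ count sign changes.

By (i) and (ii), each zero $x\ne0$ of $u$ interior to $I$ contributes one sign change to $w$ if $u$ changes sign at $x$, and two otherwise. A sign change of $u$ at 0 contributes one more. Thus $S(w)\ge p-1$.

Next, (i) gives $S(v)\ge S(w)$. By (ii), this inequality is strict if $I$ has a finite end, since $w$ is $C^2$ and vanishes outside $I$.

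On each gap, $v$ is a combination of $e^{\pm x}$ and has no sign changes beyond those of its endpoint values. It vanishes at nodes not interior to $I$. Hence $S(v)\le p-1$.

All these inequalities are therefore equalities. So $I=\mathbb R$, $u$ has no further zeros, and it changes sign exactly at the nonzero nodes. The downward jump of $u'$ makes $u$ negative near 0. Finally, the $p$ values of $v$ at the nodes alternate in the same pattern as the signs of $u$ on the gaps, with the central gaps counted as one. This matches each gap with its inner end. ∎

This sign pattern prevents a single node from blocking the curvature created by the kink.

**Lemma 4.3.** *If $J$ and its outer neighbor $J^+$ are bounded gaps, then*
$$\|w\|_{J^+}\ge c\min\{1,|J^+|/|J|\}^2\,\|w\|_J.$$
*Moreover, one of the central gaps satisfies $\|w\|_J\ge\Lambda/(2|J|)$.*

**Proof.** Let $q$ be the common end of $J$ and $J^+$. Since $w\in C^2$, by (3) on $J^+$ it suffices to show
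$$\max_{i\le2}|J|^i|w^{(i)}(q)|\ge c\|w\|_J. \tag{4}$$
Map $J$ onto $(0,1)$, sending $q$ to 1, and put $h=|J|$. Then $w/\|w\|_J$ becomes a solution $W$ of $(h^2-\partial^2)^2W=0$. Let $U$ solve $(h^2-\partial^2)U=W$ with $U(0)=U(1)=0$. It is a positive multiple of the rescaled $u$, so Lemma 4.2 gives
$$U(\tfrac12)\,(h^2W-W'')(0)\ge0. \tag{5}$$

If (4) fails for every $c$, compactness yields $h\in[0,1]$ and a solution $W\not\equiv0$ that satisfies (5) and has a triple zero at 1. Put $z=1-x$. Up to a factor, $W=z^3$ if $h=0$, and $W=hz\cosh hz-\sinh hz$ otherwise. In both cases $W>0$ on $[0,1)$, so $U(\frac12)>0$, while $(h^2W-W'')(0)<0$. This contradicts (5).

For the last claim, $|u'|\ge\Lambda$ on one side of 0, and $u'$ vanishes somewhere in the corresponding central gap $J$. So $\|u''\|_J\ge\Lambda/|J|$. The maximum principle gives $\|u\|_J\le\|w\|_J$, and hence $\|u''\|_J\le2\|w\|_J$. ∎

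Only the gaps where $u<0$ attract EI, so we need to know that these are not all very short. A split of an interval into two parts is *$\eta$-balanced* if each part has at least a fraction $\eta$ of its length.

**Lemma 4.4.** *Let an interval $Q_0$ be cut into at least two pieces by finitely many successive $\eta$-balanced splits. Color the final pieces alternately, and let $d(J)$ be the number of them to the right of $J$. For each $\tau\in(0,1)$, each color has a piece with $|J|\ge c(\eta,\tau)\,\tau^{d(J)}|Q_0|$.*

**Proof.** Among the intervals that were split, choose $Q$ to maximize $|Q|\tau^{-d(Q)}$. The maximum is at least $|Q_0|$. A descendant $Q'$ of generation $i$ has $|Q'|\ge\eta^i|Q|$. If $Q'$ was itself split, maximality gives $0\le d(Q')-d(Q)\le Ci$. So at most $Ci+1$ descendants of generation $i$ were split.

Suppose that $Q$ contains no final piece of the given color of generation at most $D$. For $1\le i\le D$, let $N_i\ge2$ be the size of the partition of $Q$ obtained by stopping at generation $i$. No two adjacent members are both final, so at least $N_i/3$ of them are split. Thus $N_{i+1}\ge\frac43N_i$, while $N_D\le3(CD+1)$.

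This bounds $D$ by a constant. Hence some piece $J\subset Q$ of the given color has $|J|\ge c|Q|\ge c\tau^{d(Q)}|Q_0|\ge c\tau^{d(J)}|Q_0|$. ∎

### 4.2 The counterexample

The trajectory of TREGO can now be controlled.

**Theorem 4.1.** *There are absolute constants $\Lambda\ge1$ and $b\in(0,1)$ such that the following holds. Let $n\ge2$, $\Omega=[-1,1]^n$ and*
$$f(x)=-\Lambda e^{-|x_1|}+x_2+\dots+x_n.$$
*Let $L=1$ and $\beta\le b^G$, and let $G,\gamma,\rho,d_{\min},d_{\max}$ be arbitrary. For every sufficiently small $\sigma_0$, there is an initial design for which all evaluations lie on the first axis and $x_k^*=0$ for all $k$. The only refining directions are $\pm d_{\max}e_1$. The Clarke derivative at 0 along $-e_2$ is $-1$, so 0 is not stationary.*

**Proof.** Put $r_k=d_{\max}\sigma_0\beta^k$ and $z_k=(-1)^kr_k$ for $k\ge-2$, with $\beta\le\frac12$ and $r_{-2}\le\frac18$. The initial design lies on the axis. It consists of
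$$0,\quad z_{-2},\quad z_{-1},\quad \pm\tfrac14,\quad \pm\tfrac38,\quad \pm\big(\tfrac12+\tfrac{i}{2N}\big)\quad(0\le i\le N),$$
where $N$ is an absolute constant chosen below, and $x_0^*=0$. On the axis $f=g$, whose unique minimizer is 0. So every iteration fails as long as the evaluations remain there.

We prove by induction that:

- the local point of iteration $k$ is $z_k$;
- each global point lies on the axis and makes an $\eta$-balanced split of a bounded, non-central gap, where $\eta$ is an absolute constant.

Before the local step of iteration $k$, the central gaps then end at $z_{k-1}$ and $z_{k-2}$. Blend the two exponential branches of $g$ inside the longer central gap. This gives a $C^2$ interpolant $h$ of the data with $|h|_2\le C\Lambda/r_{k-2}$. By Lemma 3.1,
$$|m(\cdot,0)|_2\le C\Lambda/r_{k-2}. \tag{6}$$

*The undershoot stays large.* Let $B=\max_{\mathbb R}(-u)$, and let $\Sigma$ be the sum of $\log_+(|J|/|J^+|)$ over the pairs in Lemma 4.3. Initially $\Sigma\le C(N)$. A local point does not increase $\Sigma$, since it cuts a central gap into a short inner part and a longer outer part. A global point increases $\Sigma$ by at most $2\log(1/\eta)$.

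At most $t=(G+1)(k+1)$ points have been added. By Lemma 4.3, on one side of 0 every bounded gap satisfies
$$\|w\|_J\ge c^{\,t+N+5}e^{-2\Sigma}\Lambda/r_{k-2}.$$
On that side, Lemma 4.2 provides a gap $J$ in $\{\frac14\le|x|\le\frac12\}$ on which $u<0$. Its length is at least $\eta^t/8$, and (3) gives $\|u\|_J\ge c|J|^2\|w\|_J$. Therefore
$$B\ge c_0\,c_1^{(G+1)(k+1)}\,\frac{\Lambda}{r_{-2}\,\beta^k},$$
where $c_0=c_0(N)>0$ and $c_1\in(0,1)$ is absolute. If $\beta\le c_1^{G+1}$ and $\sigma_0$ is small, then $B\ge4\Lambda$ at every step.

*It is largest inside the domain.* Apply Lemma 4.4 to $[\frac14,\frac12]$ with $\tau=\theta^{2/5}$. It gives a negative gap $J$ with $|J|^{-5/2}\theta^{d(J)}\le C$. At least $d(J)+N$ nodes lie beyond $J$. By Lemma 4.1, $|u|\le C\theta^N\|u\|_J\le C\theta^NB$ on $(1,\infty)$. The same holds on $(-\infty,-1)$. Fix $N$ so that this bound is at most $B/4$.

*The global step.* On the axis, $-u-\Lambda\le a\le-u$. By (1), $E^*\ge B-\Lambda\ge3\Lambda$, whereas $\mathrm{EI}\le B/4+1<B-\Lambda$ on the part of the axis outside $\Omega$. So $E^*$ is attained in $\Omega$.

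A maximizer $(x,y)$ of EI over $\Omega$ thus has $a(x,y)\ge E^*-1\ge1$. For large $\Lambda$, Lemma 3.2(b) forces $y=0$. Then $-u(x)\ge B-\Lambda-1\ge B/2$. The gap $J$ containing $x$ is negative, so $\|u\|_J\le B$. By (3), $x$ is at distance at least $\eta|J|$ from both ends of $J$, where $\eta$ depends only on the constant in (3). The gap is not central, because (6) gives $|u|\le C\Lambda r_{k-2}<2\Lambda$ on the central gaps.

*The local step.* By symmetry, suppose $z_{k-1}<0$, and write $r=r_k$. The slope of the data between $z_{k-1}$ and 0 is at most $-3\Lambda/4$. By (6), if $\beta$ is small, $m'\le-\Lambda/2$ on $[-r_{k-1},r_{k-1}]$. In particular, $a(r,0)\ge\Lambda r/2$.

Let $\|(x,y)\|\le r$ and $\delta=r-x\in[0,2r]$, so that $\|y\|^2\le2r\delta$. By Lemma 3.2(a) and (6), $|m(x,y)-m(x,0)|\le C\Lambda\beta^2\delta$. Also, $s$ is 1-Lipschitz and at most $r$ on this ball. For small $\beta$ it follows that
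$$\mathrm{EI}(x,y)\le\Psi\big(a(r,0)-\Lambda\delta/8,\ s^2(r,0)+Cr\delta\big).$$
The first argument is at least $\Lambda r/4$. By (1), the derivative of the right side in $\delta$ is at most $-\Lambda/16+4C/\Lambda$, which is negative for large $\Lambda$. So $(r,0)=(z_k,0)$ is the unique maximizer over the ball, and it belongs to $\Omega_k$.

This completes the induction. All the conditions on $\beta$ hold if $\beta\le b^G$ with $b$ small. ∎

## 5 Loss of Exploration for Arbitrary Parameters

In this section $n=1$ and $\Omega$ is a compact interval. The parameters and the initial design are arbitrary. We begin with the positive result.

**Theorem 5.1.** *If $f\in C^{1,1}(\Omega)$, the evaluations of TREGO are dense in $\Omega$.*

**Proof.** Extend $f$ to $\mathbb R$ and apply Lemma 3.1 to its mollifications. This gives $|m|_2\le C$ at all times. Since $a\le0$ on $\mathcal D$, (1) yields $\mathrm{EI}(x)\le C\operatorname{dist}(x,\mathcal D)$.

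If an open interval is never visited, then (2) and the bound on $a$ keep EI above a positive constant at its midpoint. Every global point is then at a fixed positive distance from all earlier nodes. This is impossible in a bounded set. ∎

### 5.1 Construction of the data

For $\beta$ near 1, the argument of Section 4 does not apply. We use instead that the radius is not reset when a global step succeeds. TREGO then builds a tiny cluster inside a comparatively large gap. Enough such clusters occupy the global phase while the radius shrinks further.

The values of the objective are assigned as they are requested, and are extended to a function afterwards. Choose a large constant $C_1$, then a large integer $M_0$, and set
$$M_j=4^jM_0,\qquad K_j=e^{C_1M_j},\qquad \varepsilon_j=\exp(-M_j^{3/2}).$$
Thus $K_{j+1}=K_j^4$. Any fixed positive power of $\varepsilon_j$ times any fixed power of $K_j$ tends to zero as $M_0\to\infty$, uniformly in $j$.

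**Values.** Certain global points are designated as *sites*, $2M_j$ of them for each index $j\ge1$. The $i$-th site $y$ of index $j$ carries the polynomial
$$q_y(x)=\begin{cases}\varepsilon_j^2-i\varepsilon_j^3-K_j(x-y)^2&\text{if $i$ is odd (a source)},\\[2pt] \varepsilon_j^2-i\varepsilon_j^3&\text{if $i$ is even (a rest site)}.\end{cases}$$
The *cluster* of $y$ consists of $y$ and the local points evaluated between $y$ and the next site. Its points receive the values $q_y-\varepsilon_1^2$. A source is *active* once its cluster has three points.

Let $y_j$ and $y_j'$ be the first two sources of index $j$. *Stage* $j\ge1$ runs from the activation of $y_j$ to that of $y_{j+1}$, and stage 0 is what precedes stage 1. A global point $y$ of stage $j\ge1$ that is not a site has index $j$, polynomial $q_y=\varepsilon_j^2$ and value $q_y-\varepsilon_1^2$. The initial nodes, and the nodes of stage 0 outside the cluster of $y_1$, have index 0 and value 0.

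**Schedule.** The source $y_1$ is the first global point after $M_0^2$ iterations. Exchanging left and right if necessary, assume that it lies in the left half of $\Omega$.

When a source is created in iteration $k$, the first global point of iteration $k+4$ is a rest site. No other site is created in iterations $k,\dots,k+4$.

The *clearance* of a source of index $j$ is its distance to the nearest global point of stage $j$ on its right, capped at $1/(4K_{j-1})$. Subject to the preceding rule, stage $j\ge1$ has three parts.

- (A) Each global point that lowers the clearance of $y_j$ becomes a source, until there are $M_j$ sources of index $j$. This part ends with the iteration containing the last rest site.
- (B) Then $M_j^2$ iterations pass without a site.
- (C) The next global point that lowers the clearance of $y_j$ becomes $y_{j+1}$.

Consequently $I_j=[y_j,y_j']$ has length at most $1/(4K_{j-1})$ and contains $y_{j+1}$.

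### 5.2 Analysis of the trajectory

We first check that the trust region follows the sites.

**Lemma 5.1.** *From the creation of $y_j$ to that of $y_{j+1}$, one has $\sigma_k\le\varepsilon_j^4$. Each site of index $j$ becomes the center, and its cluster lies within $3d_{\max}\varepsilon_j^4\le\varepsilon_j$ of it. Each source is active before the next site is created.*

**Proof.** The first $M_0^2$ iterations fail, so $\sigma_k\le\varepsilon_1^5$ when $y_1$ is created. Suppose that $\sigma_k\le\varepsilon_j^5$ when $y_j$ is created, and argue by induction on the iterations.

A new site improves on all earlier values by at least $\varepsilon_j^3-CK_j\varepsilon_j^8>\rho(\sigma_k)$, so it becomes the center. Other global points never improve on the center.

Suppose a source is created in iteration $k$. Then iteration $k+1$ has a local phase. Iteration $k+2$ can skip its local phase only by moving to the best node, in which case iteration $k+3$ has one. So the cluster receives at least two new points in at most three local phases. After a rest site, all iterations fail until the next site.

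There are thus at most $5M_j$ successes before $y_{j+1}$, and $\sigma_k\le\gamma^{5M_j}\varepsilon_j^5\le\varepsilon_j^4$. Part (B) multiplies $\sigma_k$ by $\beta^{M_j^2}\le\varepsilon_{j+1}^5$, which gives the hypothesis for $j+1$. ∎

The main step is to locate the global points.

**Lemma 5.2.** *Each global point of stage $j$ is at distance at least $1/K_j$ from all earlier nodes. If $j\ge2$, it lies in $I_{j-1}$. Every stage is finite.*

**Proof.** We use induction on the evaluations.

*An interpolant of the data.* Up to the current time, the intervals $I_j$ are nested. Moreover, every node of index $i=0$, and every global point of index $i\ge1$, satisfies
$$\text{its distance to any other global point of index}\ge\max\{i,1\}\text{ is at least }1/K_{i+1}. \tag{7}$$
For points of stages up to $i+1$, this is the induction hypothesis. Later points lie in $I_{i+1}$, hence within $1/(4K_i)$ of $y_{i+1}$, which is at least $1/K_i$ away from the given point.

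Let $\chi$ be a smooth cutoff equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Let $\chi_0$ be a smooth cutoff equal to 1 at the nodes of index 0 and supported within $\varepsilon_1$ of them, with $|\chi_0|_2\le C\varepsilon_1^{-2}$. The data are interpolated by
$$F(x)=-\varepsilon_1^2+\varepsilon_1^2\chi_0(x)+\sum_y q_y(x)\,\chi\Big(\frac{x-y}{\varepsilon_{i(y)}}\Big), \tag{8}$$
where $y$ ranges over the global points of index $i(y)\ge1$. By (7), the cutoffs have disjoint supports. A term of index $i$ has $|\cdot|_2\le CK_i$, and $|\cdot|_2\le C$ if it is not a source.

While $y_{j+1}$ is inactive, its cluster has at most two points. Its polynomial can then be replaced by an affine interpolant with slope at most $\varepsilon_{j+1}^3$. The resulting term also has $|\cdot|_2\le C$.

*Stage 0.* With this replacement, the data have an interpolant supported near $y_1$ with $|\cdot|_2\le C\varepsilon_1$. Before $y_1$ they are zero. By Lemma 3.1, $\mathrm{EI}=s/\sqrt{2\pi}+O(\varepsilon_1)$. There are $O(M_0^2)$ nodes, so $\max_\Omega s\ge cM_0^{-5}$ by (2). Hence a global point is at distance at least $cM_0^{-5}\ge1/K_0$ from the nodes.

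*Stage $j\ge1$: reduction to the sources.* Let
$$h(x)=-K_j\sum_y(x-y)^2\chi(4K_j(x-y)),\qquad u=Ph,$$
where the sum is over the existing sources of index $j$. Lemma 3.1, applied to $h$ and to the remaining part of (8), together with $\|u\|_H\le\|h\|_H$ and (1), gives
$$|u|_2\le CK_j,\qquad \|u\|_H\le K_j^2,\qquad \mathrm{EI}=(-u)_++O(K_j^{1/4}). \tag{9}$$
Also $|u|\le1$ on $\mathcal D$. Let $R$ be the largest clearance of an active source of index $j$. Assume for now that
$$R\ge K_j^{-1/3}. \tag{10}$$

*A deep undershoot.* Let $y$ be an active source with clearance $R$. The function $u+K_j(x-y)^2$ has three zeros within $\varepsilon_j$ of $y$. By Rolle's theorem and (9), it and its first two derivatives are $O(\varepsilon_j^{1/2}K_j^2)$ at $y+\varepsilon_j$.

The interval $(y+\varepsilon_j,y+R-\varepsilon_j)$ contains no node. Indeed, it lies in $[y_j,y_j+1/(2K_{j-1})]$, which contains no node of an earlier stage outside the cluster of $y_j$. There is a node to the right of this last interval: for $j\ge2$ take $y_{j-1}'$, and for $j=1$ apply Theorem 5.1 to the zero function and take $M_0$ large.

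By (3) applied to $u''$, one has $|u'''|\le CK_j/R$ on $(y+\varepsilon_j,y+R-\varepsilon_j)$. So $u''\le-K_j$ on an initial part of length $cR$, and
$$A:=\max_\Omega(-u)\ge cK_jR^2\ge cK_j^{1/3}.$$
By (9), the next global point $x$ satisfies $u(x)\le-A/2$.

*Separation.* Since $|u'|\le CK_j$, it follows that $\operatorname{dist}(x,\mathcal D)\ge cR^2\ge1/K_j$.

If $x$ lies between two nodes, more is true. Start from any point of its gap where $u<-1$, and move downhill. The descent cannot reach a node, and it lowers $u$ by at least $|u'|^2/(CK_j)$. So $|u'|\le C\sqrt{K_jA}$ at all such points. Hence
$$\operatorname{dist}(x,\mathcal D)\ge c\sqrt{A/K_j}\ge\lambda R, \tag{11}$$
where $\lambda\in(0,1)$ depends only on $\Omega$. This applies to every point that lowers a clearance.

*Confinement.* Let $j\ge2$ and $z=y_{j-1}'-\varepsilon_{j-1}$. The function $u$ vanishes at all nodes in $[z,\infty)$, three of which are within $2\varepsilon_{j-1}$ of $z$. So $u,u',u''$ are $O(\varepsilon_{j-1}^{1/2}K_j^2)$ at $z$. By (7), there is no node in $[z-1/(2K_j),z)$.

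Define $\varphi=u$ on $[z,\infty)$. To the left of $z$, let $\varphi$ be the quadratic Taylor polynomial of $u$ at $z$, cut off within distance $1/(2K_j)$. Then $\varphi\in H$ vanishes on $\mathcal D$, so $\langle u,\varphi\rangle=0$. This gives
$$\|u\|_{H^3(z,\infty)}^2\le C\varepsilon_{j-1}^{1/2}K_j^7\le1.$$
The same argument applies to the left, using the cluster of $y_{j-1}$. Thus $|u|\le C$ outside $I_{j-1}$, and $x\in I_{j-1}$.

*Verification of (10).* By (11), a step multiplies the clearance of an active source by a factor of at least $\lambda$.

In part (A), the clearance of $y_j$ can fall only during the five iterations attached to each source. It therefore falls at most $5GM_j$ times. It is a lower bound for $R$, so by (11) all clearances remain at least $\lambda^{5GM_j+1}/(4K_{j-1})$.

Part (B) has $GM_j^2$ global points. Each lowers at most one clearance, that of the nearest source on its left. So at any time, one of the $M_j$ sources has been affected at most $GM_j$ times in this part. Hence $R\ge\lambda^{6GM_j+1}/(4K_{j-1})$. By (11), the clearance of $y_j$ is at least $\lambda$ times this bound.

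In part (C), that clearance is unchanged until $y_{j+1}$ is created. From then on it falls at most $4G$ times before the stage ends. Throughout the stage, therefore,
$$R\ge\tfrac14\lambda^{12GM_j}K_j^{-1/4}\ge K_j^{-1/3},$$
provided $C_1$ is large in terms of $G$ and $\lambda$. This closes the induction.

Finally, the global points of a stage are $1/K_j$-separated in a bounded interval, so the stage is finite. ∎

It remains to place a minimum where TREGO does not look.

**Theorem 5.2.** *For any parameters and any initial design, there is $f\in\bigcap_{0<\alpha<1}C^{1,\alpha}(\Omega)$ with $\min f=-1$ such that:*

*(a) the whole sequence of evaluation points of TREGO converges, and all observed values exceed $-\frac12$;*

*(b) EGO, started from the same design, evaluates a global minimizer after finitely many steps.*

**Proof.** Run the construction forever, and define $F$ by (8). There are at most $CK_j$ terms of index $j$, each with $C^{1,\alpha}$ norm at most $CK_j\varepsilon_j^{1-\alpha}$. So the series converges in $C^{1,\alpha}$ for every $\alpha<1$, and $|F|\le\varepsilon_1$.

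The function $F$ reproduces all the assigned values, so the constructed trajectory is that of TREGO on $F$. By Lemmas 5.1 and 5.2, the evaluation points converge to the single point of $\bigcap_jI_j$. By (7), they all avoid an open interval $U\subset\Omega$ of length $1/(2K_1)$, placed at one end of the longest gap between nodes of index 0.

Now run EGO on $F$. While it avoids $U$, (2) gives $\max_\Omega s\ge\delta:=cK_1^{-5/2}$. Suppose its nodes are $\delta/2$-separated, as is true initially for large $M_0$. The data then have an interpolant with $|\cdot|_2\le C\varepsilon_1\delta^{-2}$. By Lemma 3.1,
$$\mathrm{EI}=s/\sqrt{2\pi}+O(\varepsilon_1\delta^{-2}).$$
The next point thus has $s\ge\delta/2$, and the separation persists. This cannot continue forever, so EGO evaluates a first point $\hat x\in U$.

Choose a smooth $\psi$ supported in $U$ with $0\le\psi\le1$ and $\psi(\hat x)=1$. Set $f=(1-\psi)F-\psi$. The trajectory of TREGO is unchanged, and that of EGO is unchanged up to $\hat x$, where $f(\hat x)=-1=\min f$. ∎

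## 6 Conclusions and perspectives

The two phases of TREGO are not independent safeguards. Through the shared model, the local phase can keep the global phase occupied forever. This can leave the algorithm at a non-stationary point of a simple Lipschitz function. In dimension one it defeats every tuning, on every class $C^{1,\alpha}$ with $\alpha<1$. A guarantee for Lipschitz objectives therefore needs a further ingredient, such as polling along dense directions [2] or an occasional space-filling evaluation [18].

The results have the following limits.

- Theorem 4.1 requires $L=1$, a collinear design, a small $\sigma_0$ and a small $\beta$, and the constant $b$ has not been computed. Whether stationarity can fail at the default $\beta=0.9$ of [7] remains open. Theorem 5.2 covers that value, but concerns global optimality.
- Theorem 5.2(b) compares the two algorithms on one function. It does not assert that EGO converges on all of $C^{1,\alpha}$.
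- The hyperparameters are fixed and interpolation is exact. The analysis of [7] allows this, but its experiments use maximum likelihood estimates and, when needed, a regularization term. A cluster at a kink inflates the estimated variance, and it would be useful to know whether this is enough to restore exploration.
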